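# Self-Consistent Deconvolution with Super Smooth Errors: A Sharp Moment Condition for Matching the Optimal Kernel

Claude

*Autonomous unpublished manuscript*

The optimal kernel for estimating a density from $n$ observations with additive measurement errors depends on the density itself. This paper asks when a data-driven estimator can do equally well. For super smooth errors of order $\beta>1$ with a nonvanishing characteristic function, a new self-consistent equation is proposed. For any $\eta>0$, it gives an estimator whose mean integrated square error is at most $1+\eta$ times that of the optimal kernel, plus $O(1/n)$. The bound holds for every square integrable density for which the observations have a finite moment of order $\beta/(\beta-1)$; for normal errors, finite variance suffices. It remains true when only the decay parameters of the error are known and a noise sample of size at least proportional to $n$ is available. Under a derivative condition on the error characteristic function, no estimator has this property, even up to a constant factor, if the moment order is lowered or if $\beta\le1$.

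## 1. Introduction

Density estimation from contaminated data is a classical problem of nonparametric statistics, and the choice of smoothing is its main difficulty. Let $Y_1,\dots,Y_n$ be independent copies of
$$Y=X+\varepsilon, \tag{1}$$
where $X$ and $\varepsilon$ are independent with densities $f$ and $f_\varepsilon$. The aim is to estimate $f$ with a small mean integrated square error (MISE).

For a known error distribution, Carroll and Hall [1] and Fan [2] found optimal rates of convergence. Butucea and Tsybakov [3] obtained exact constants when the bias dominates. Lacour [4] computed the rates given by the best spectral cutoff when both densities are super smooth. In that case the available data-driven choices can lose a power of $\log n$. Comte et al. [5] used a penalty larger than the variance. Duval and Kappus [6] proved an oracle inequality in which the variance is multiplied by $\log n$. In Gaussian sequence models such losses are unavoidable, both for severely ill-posed problems (Tsybakov [7]) and for imitating ideal coordinatewise shrinkage (Donoho and Johnstone [8]).

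When the error distribution is unknown, it can be estimated from a noise sample; see Neumann [9] and Johannes [10]. Comte and Lacour [11] and Kappus and Mabon [12] gave data-driven cutoffs for this setting, again with logarithmic losses for super smooth errors.

A more demanding benchmark than the best cutoff is the best of all kernels, which Watson and Leadbetter [13] determined. Bernacchia and Pigolotti [14] approximated it by a self-consistent equation, and Zhang et al. [15] extended their method to model (1). For super smooth errors, the MISE bounds in [15, Theorems 3 and 6] require a deterministic truncation parameter and are never of smaller order than $n^{-1/5}$. They do not compare the estimator with the optimal kernel. Recently, Thornton [16] studied a data-driven taper under Laplace errors and left super smooth and unknown errors for future work.

In the present paper, we prove an oracle inequality with respect to the optimal kernel, with leading constant arbitrarily close to one and no logarithmic loss. The errors must be super smooth of order $\beta>1$, with a nonvanishing characteristic function, and $E|Y|^{\beta/(\beta-1)}$ must be finite. Nothing is assumed about the smoothness of $f$ beyond square integrability, or about the shape of its spectrum. Under a derivative condition on the error characteristic function, we also show that neither $\beta>1$ nor the order of the moment can be relaxed. To our knowledge, both results are new.

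The sequence model bounds do not apply because the sampling errors of the empirical characteristic function at nearby frequencies are strongly correlated. For $\beta>1$, the error characteristic function decays on a much shorter scale than this correlation. The noise at one frequency can therefore be predicted from residuals at slightly higher frequencies and removed. This is a control variate argument. A change of behavior at $\beta=1$ is already known for the pointwise variance of kernel estimators [3, 17].

Section 2 constructs the estimators and states the results. Section 3 gives examples, and the Appendix contains the proofs.

## 2. Methodology and the Main Results

### 2.1. Error Distribution Is Known

Write $\|g\|^2=\int|g|^2$, $\phi_g(t)=\int e^{\mathrm itx}g(x)dx$, and $\mathrm{MISE}(\hat f)=E\|\hat f-f\|^2$. Let $\phi_\varepsilon$ and $\phi_Y=\phi_f\phi_\varepsilon$ be the characteristic functions of $\varepsilon$ and $Y$, and let $\Delta(t)=n^{-1}\sum_{j}e^{\mathrm itY_j}$.

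Throughout the paper, $f$ is square integrable, $\phi_\varepsilon$ has no real zeros, and for all large $|t|$,
$$d_0\Phi(t)\le|\phi_\varepsilon(t)|\le d_1\Phi(t),\qquad \Phi(t)=(1+t^2)^{-\beta_0/2}e^{-b|t|^\beta}. \tag{2}$$
Here $d_0,d_1,b>0$, $\beta\ge0$, $\beta_0\in\mathbb R$, and $\beta_0>0$ if $\beta=0$. The error is super smooth of order $\beta$ if $\beta>0$, and ordinary smooth otherwise. For $\beta>1$ we put $\beta^*=\beta/(\beta-1)$.

The estimator with kernel $K$ has Fourier transform $\phi_K\Delta/\phi_\varepsilon$. Its MISE is smallest for $\phi_K=n|\phi_Y|^2/(1+(n-1)|\phi_Y|^2)$, and the minimum is (see [13, 15])
$$R_n^*(f)=\frac1{2\pi}\int\frac{|\phi_f(t)|^2\,(1-|\phi_Y(t)|^2)}{1+(n-1)|\phi_Y(t)|^2}\,dt. \tag{3}$$
No deterministic choice of kernel and bandwidth does better than $R_n^*(f)$, even if it is made with knowledge of $f$.

For $\tau>0$ and $z\in\mathbb C$, define
$$S_\tau(z)=\frac z2\Big(1+\sqrt{1-\tau^2/|z|^2}\Big)\ \text{ if }|z|\ge\tau,\qquad S_\tau(z)=0\ \text{ otherwise}. \tag{4}$$
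Up to a factor $n/(n-1)$ and a truncation, the methods of [14, 15] estimate $\phi_Y(t)$ by $S_\tau(\Delta(t))$ with $\tau^2=4(n-1)/n^2$. We keep this map but apply it to a less noisy statistic.

Fix an integer $J\ge1$ and positive continuous functions $s$ and $h$ on $[3,\infty)$, and put $\tau(t)=h(t)/\sqrt n$. Let $\Pi_t$ be the projection of $\mathbb C$ onto the closed disc with center $\Delta(t)$ and radius $t^\beta/\sqrt n$.

*Step 1.* Set $\hat\phi_Y(t)=\Delta(t)$ for $0\le t<3$. For $t\ge3$, set $\hat\phi_Y(t)=0$ if $t>\log n$.

*Step 2.* For $3\le t\le\log n$, solve the self-consistent equation
$$\hat\phi_Y(t)=\Pi_tS_{\tau(t)}(z(t)),\qquad z(t)=\Delta(t)+\sum_{j=1}^J(-1)^j\binom Jj\big(\Delta-\hat\phi_Y\big)\big(t+js(t)\big). \tag{5}$$

*Step 3.* Put $\hat\phi_Y(-t)=\overline{\hat\phi_Y(t)}$ and
$$\hat f(x)=\frac1{2\pi}\int e^{-\mathrm itx}\,\frac{\hat\phi_Y(t)}{\phi_\varepsilon(t)}\,dt. \tag{6}$$

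The function $s$ is bounded away from zero on $[3,\log n]$. Hence (5) has a unique solution, obtained in finitely many stages by working down from the highest frequency. The sum in (5) extrapolates the residuals $\Delta-\hat\phi_Y$ to the point $t$ and subtracts the result from $\Delta(t)$.

**Theorem 1.** *Let $\beta>1$ and $J>\beta^*/2$.*

*(a) Take $s(t)=t^{1-\beta}\log t$ and $h(t)=1/\log t$. If $E|Y|^k<\infty$ for some $k>\beta^*$, then for every $\eta>0$ there is a constant $C$ such that*
$$\mathrm{MISE}(\hat f)\le(1+\eta)R_n^*(f)+\frac Cn\qquad\text{for all }n\ge1. \tag{7}$$
*The constant depends on $f$ only through $k$ and an upper bound on $E|Y|^k$.*

*(b) For every $\eta>0$ there are constants $A,h_0>0$, depending only on $\eta$, $J$, and the constants in (2), with the following property. If $s(t)=At^{1-\beta}$ and $h(t)=h_0$, then (7) holds whenever $E|Y|^{\beta^*}<\infty$, with $C$ depending on $f$.*

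*Remark 2.* In part (a), $\hat\phi_Y$ uses the error distribution only through $\beta$, and the estimator does not depend on $\eta$ or $k$. If $\{\phi_f\ne0\}$ has infinite measure, then $nR_n^*(f)\to\infty$ by monotone convergence. In that case $\limsup_n\mathrm{MISE}(\hat f)/R_n^*(f)\le1$.

Consider also the class used in [15], which consists of the densities with $\int|\phi_f|^2(1+t^2)^\delta e^{2a|t|^r}dt\le m$, where $a>0$, $r\ge0$, and $\delta>1/2$ if $r=0$. Comparing $R_n^*(f)$ with the risk of a cutoff at $T$ gives
$$\mathrm{MISE}(\hat f)\le C\inf_{T\ge1}\Big\{(1+T^2)^{-\delta}e^{-2aT^r}+n^{-1}T^{2\beta_0+1-\beta}e^{2bT^\beta}\Big\}. \tag{8}$$
This holds uniformly over the members of the class that satisfy a given bound on $E|Y|^k$, $k>\beta^*$. Thus the nonadaptive rates of [4] are attained for these densities without knowledge of $r,a,\delta,m$.

We next determine what is possible with an arbitrary number $k\ge0$ of moments. Put
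$$R_{n,\gamma}(f)=\frac1{2\pi}\int\min\Big\{|\phi_f(t)|^2,\frac{(1+|t|)^\gamma}{n|\phi_\varepsilon(t)|^2}\Big\}dt,\qquad \gamma_k=\beta-k(\beta-1)_+ . \tag{9}$$
The value $\gamma=0$ corresponds to the optimal kernel, since $R_n^*\le R_{n,0}\le C(R_n^*+1/n)$; see (A.9). For $\beta>1$, we have $\gamma_k\le0$ exactly when $k\ge\beta^*$.

**Theorem 3.** *Let $\beta>1$, $k\ge0$, $J>k/2$, and $\eta>0$. Take $s(t)=At^{1-\beta}$, with $A$ as in Theorem 1(b), and $h(t)=t^{\gamma_k/2}/2$. If $E|Y|^k<\infty$, then there is a constant $C$, depending on $f$, such that*
$$\mathrm{MISE}(\hat f)\le(1+\eta)R_{n,\gamma_k}(f)+\frac Cn\qquad\text{for all }n\ge1. \tag{10}$$

**Theorem 4.** *Let $k\ge0$ and let $N$ be an integer with $2N>k+1$. Assume that, for large $t$, $\phi_\varepsilon$ is $N$ times continuously differentiable and*
$$|\phi_\varepsilon^{(j)}(t)|\le Ct^{j(\beta-1)_+}\Phi(t),\qquad1\le j\le N. \tag{11}$$
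*Let either $\beta>0$ and $\gamma<\gamma_k$, or $\beta=\gamma=0$. Then for every sequence of estimators $f_n^\circ$ based on $Y_1,\dots,Y_n$, there is a square integrable density $f$ with $E|X|^k<\infty$ such that*
$$\limsup_{n\to\infty}\frac{\mathrm{MISE}(f_n^\circ)}{R_{n,\gamma}(f)+1/n}=\infty. \tag{12}$$
*In particular, if $\beta\le1$, or if $\beta>1$ and $k<\beta^*$, then (12) holds with $R_n^*(f)$ in place of $R_{n,\gamma}(f)$.*

*Remark 5.* Assume (11) and $E|\varepsilon|^k<\infty$. By Theorems 1 and 4, some estimator has MISE of order $R_n^*(f)+1/n$ for every square integrable density with $k$ moments *if and only if* $\beta>1$ and $k\ge\beta/(\beta-1)$. For $\beta>1$, the exponent $\gamma_k$ in Theorem 3 cannot be lowered for any such $k$. The density in (12) is fixed and does not vary with $n$.

### 2.2. Error Distribution Is Unknown

Now let $\varepsilon_{-1},\dots,\varepsilon_{-M}$ be a sample from $f_\varepsilon$ that is independent of the $Y_j$, and let $\hat\phi_\varepsilon$ be its empirical characteristic function. We keep $\hat\phi_Y$ and regularize the division by a ridge term, in the spirit of Hall and Meister [18]. For a constant $\Omega\ge1$, define
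$$\tilde f(x)=\frac1{2\pi}\int e^{-\mathrm itx}\,\frac{\hat\phi_Y(t)\overline{\hat\phi_\varepsilon(t)}}{|\hat\phi_\varepsilon(t)|^2+\Omega/M}\,dt. \tag{13}$$

**Theorem 6.** *Let $\eta>0$, and assume the conditions of either part of Theorem 1. There is a constant $\Omega$, depending only on $\eta$, for which the following statements hold with $C$ independent of $n$ and $M$.*

*(a) For all $n,M\ge1$,*
$$\mathrm{MISE}(\tilde f)\le(1+\eta)R_n^*(f)+\frac Cn+C\int\frac{|\phi_f(t)|^2}{1+M|\phi_\varepsilon(t)|^2}dt. \tag{14}$$

*(b) If $M\ge cn$ for a fixed $c>0$, then*
$$\mathrm{MISE}(\tilde f)\le(1+\eta)R_n^*(f)+\frac Cn, \tag{15}$$
*where $C$ may depend on $f$ and $c$.*

*Remark 7.* The last term in (14) is the usual cost of estimating the error distribution [9, 10]. By (15), a noise sample proportional to $n$ is enough to match an oracle that knows both $f$ and $f_\varepsilon$. With the choices of Theorem 1(a), the only feature of $f_\varepsilon$ that must be known is $\beta$.

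## 3. Examples

The examples below are analytical. We make no claim about the size of the constants or about performance in small samples.

(a) *Normal errors.* Here $\beta=\beta^*=2$, and (11) holds. With $J=2$, the statistic in (5) is
$$z(t)=\Delta(t)-2(\Delta-\hat\phi_Y)(t+s(t))+(\Delta-\hat\phi_Y)(t+2s(t)).$$
Theorem 1(b) covers every square integrable density with finite variance, including mixtures and densities whose characteristic function has zeros or gaps. No moment of lower order is sufficient.

(b) *Normal signal and normal errors.* Let the variances be $\sigma_X^2$ and $\sigma_\varepsilon^2$, and put $\rho=\sigma_X^2/(\sigma_X^2+\sigma_\varepsilon^2)$. Splitting (9) at the large solution $u\asymp\sqrt{\log n}$ of $e^{(\sigma_X^2+\sigma_\varepsilon^2)u^2}=nu^{-\gamma}$ gives
$$R_{n,\gamma}(f)\asymp u^{-1}e^{-\sigma_X^2u^2}\asymp n^{-\rho}(\log n)^{(\gamma\rho-1)/2}.$$
Theorem 1 therefore gives the rate $n^{-\rho}(\log n)^{-1/2}$. The bound of [6] is larger by the factor $(\log n)^\rho$. Theorem 3 with $k>2$ improves on the optimal kernel itself by the factor $(\log n)^{-(k-2)\rho/2}$. In the normal example simulated in [15], $\rho=16/17$.

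(c) *Other errors.* For $1<\beta\le2$, the function $\exp\{-b((1+t^2)^{\beta/2}-1)\}$ is the characteristic function of a normal scale mixture. It has all moments and satisfies (2) and (11), so every threshold $\beta^*\in[2,\infty)$ occurs. Cauchy, double exponential, and gamma errors satisfy (11) with $\beta\le1$. For these errors no finite number of moments of $X$ is sufficient.

## Appendix

## Proofs of Theorems

The letter $C$ denotes constants that do not depend on $n$ or $M$. Given $\eta>0$, fix $\eta_0\in(0,1)$ such that
$$\frac{(1+4\eta_0)^2(1+\eta_0)^2}{1-\eta_0}\le1+\eta,$$
and set
$$A=\frac1b\log\frac{2^{J+3}d_1}{\eta_0d_0},\qquad h_0=\frac{\sqrt{\eta_0}}3,\qquad\Omega=\frac{10}{\eta_0^2},\qquad\sigma^2(u)=E|1-e^{\mathrm iuY}|^{2J}.$$
The upper bounds use $\beta>1$ and the following conditions:

(A1) $s$ is continuously differentiable, $s'(t)\to0$, and $s(t)t^{\beta-1}\ge A$ for large $t$;

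(A2) $h(t)\ge t^{-c}$ for some $c$ and all large $t$;

(A3) $160\,b\,t^\beta\sigma^2(s(t))\le h(t)^2$ for large $t$.

For a random function $V$ on $[0,\infty)$, write $\|V\|_*^2=\pi^{-1}\int_0^\infty E|V(t)|^2dt$. Put $G=|\hat\phi_Y-\phi_Y|/|\phi_\varepsilon|$. By Parseval's theorem, $\mathrm{MISE}(\hat f)=\|G\|_*^2$.

If $\bar W$ is the centered mean of $n$ i.i.d. complex variables of modulus at most one, expanding the fourth power gives
$$E|\bar W|^2\le\frac1n,\qquad E|\bar W|^4\le\frac{4n+3n(n-1)}{n^4}\le\frac4{n^2}. \tag{A.1}$$

**Lemma A.1.** *If $z,\phi\in\mathbb C$, $u\ge0$, and $|z-\phi|\le\tau/2+u$, then*
$$|S_\tau(z)-\phi|\le\min\{|\phi|,3\tau/2\}+2u.$$

*Proof.* By (4), $|S_\tau(z)-z|\le\tau$, so the error is at most $3\tau/2+u$. It remains to bound it by $|\phi|+2u$.

If $|z|<\tau$, the error equals $|\phi|$. If $|z|\ge\tau$, then $\tau/2\le|\phi|+u$, and hence $|z-\phi|\le|\phi|+2u$. Since $S_\tau(z)$ lies on the segment from $0$ to $z$, the error is at most $\max\{|\phi|,|z-\phi|\}\le|\phi|+2u$. □

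**Lemma A.2.** *Let $\beta>1$ and assume (A1)–(A3). For every sufficiently large $t_1$, not depending on $n$, the functions*
$$B(t)=\min\Big\{|\phi_f(t)|,\frac{3h(t)}{2\sqrt n\,|\phi_\varepsilon(t)|}\Big\}1_{\{t\ge t_1\}},\qquad U=(G-B)_+$$
*satisfy*
$$\|U\|_*\le\eta_0\|B\|_*+Cn^{-1/2}. \tag{A.2}$$
*The constants $t_1$ and $C$ depend on $f$ only through the point from which (A3) holds.*

*Proof.* Take $t_1\ge3$ so large that, for $t\ge t_1$, the inequalities in (2), (A1), and (A3) hold together with
$$\begin{gathered}J|s'(t)|\le\tfrac12,\qquad-(\log\Phi)'(t)\ge bt^{\beta-1},\qquad d_1\Phi(t)\le h(t)e^{-t/2},\\ \min\{2^{-J-3}h(t)e^{t/2},\,t^{2\beta}/4\}\ge5bt^\beta.\end{gathered} \tag{A.3}$$
This is possible by (A2) and $\beta>1$. Write $\xi_0=\Delta-\phi_Y$.

We first consider $t<t_1$. If $t<3$ or $t\le\log n$, then $|\hat\phi_Y(t)-\phi_Y(t)|\le|\xi_0(t)|+t^\beta/\sqrt n$, because of Step 1 and the projection $\Pi_t$. Otherwise the error is $|\phi_Y(t)|\le1\le e^{t_1/2}/\sqrt n$. Since $|\phi_\varepsilon|$ is bounded below on $[0,t_1]$,
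$$\|U1_{[0,t_1)}\|_*\le Cn^{-1/2}. \tag{A.4}$$

Next let $t_1\le t\le\log n$, and write $s=s(t)$ and $\tau=\tau(t)$. By (5),
$$z(t)-\phi_Y(t)=\xi(t)-\sum_{j=1}^J(-1)^j\binom Jj(\hat\phi_Y-\phi_Y)(t+js),$$
where $\xi(t)=\sum_{j=0}^J(-1)^j\binom Jj\xi_0(t+js)$. By the binomial theorem, $\xi(t)$ is the centered mean of the variables $e^{\mathrm itY_l}(1-e^{\mathrm isY_l})^J$, $1\le l\le n$. Apply Lemma A.1 with
$$u=|\xi(t)|1_{\{|\xi(t)|>\tau/2\}}+\sum_{j=1}^J\binom Jj|\hat\phi_Y-\phi_Y|(t+js).$$
The projection $\Pi_t$ is nonexpansive, so it increases the error by at most the distance from $\phi_Y(t)$ to the disc. Dividing by $|\phi_\varepsilon(t)|$, we obtain
$$G(t)\le B(t)+2\sum_{j=1}^J\binom Jj\frac{|\phi_\varepsilon(t+js(t))|}{|\phi_\varepsilon(t)|}\,G(t+js(t))+V(t), \tag{A.5}$$
where
$$V(t)=\frac{2|\xi(t)|1_{\{|\xi(t)|>\tau/2\}}+|\xi_0(t)|1_{\{|\xi_0(t)|>t^\beta/\sqrt n\}}}{|\phi_\varepsilon(t)|}.$$
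Set $V=0$ outside $[t_1,\log n]$. If $t\ge t_1$ and $t>\log n$, then $|\phi_Y(t)|\le h(t)/\sqrt n$ by (A.3), so $G(t)=|\phi_f(t)|=B(t)$. Thus (A.5) holds for all $t\ge t_1$.

We now bound $V$. The summands of $\xi(t)$ have variance at most $\sigma^2(s)$ and, after centering, modulus at most $2^{J+1}$. Bernstein's inequality, applied to the real and imaginary parts at level $h(t)/\sqrt{8n}$, gives
$$P(|\xi(t)|>\tau/2)\le4\exp\Big(-\min\Big\{\frac{h(t)^2}{32\sigma^2(s)},\frac{\sqrt n\,h(t)}{2^{J+3}}\Big\}\Big)\le4e^{-5bt^\beta}.$$
The last step uses (A3), (A.3), and $\sqrt n\ge e^{t/2}$. Similarly, Hoeffding's inequality gives
$$P(|\xi_0(t)|>t^\beta/\sqrt n)\le4e^{-t^{2\beta}/4}\le4e^{-5bt^\beta}.$$
By the Cauchy–Schwarz inequality and (A.1),
$$\|V\|_*^2\le\frac Cn\int_{t_1}^\infty\frac{e^{-5bt^\beta/2}}{\Phi(t)^2}dt\le\frac Cn. \tag{A.6}$$

Finally, we bound the sum in (A.5). By (2), (A1), and (A.3), for $t\ge t_1$ and $j\ge1$,
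$$\frac{|\phi_\varepsilon(t+js(t))|}{|\phi_\varepsilon(t)|}\le\frac{d_1}{d_0}e^{-bA}=\frac{\eta_0}{2^{J+3}}.$$
For $j\le J$, the map $t\mapsto t+js(t)$ sends $[t_1,\infty)$ into itself and has derivative at least $1/2$. Composition with it therefore multiplies the norm on $[t_1,\infty)$ by at most $\sqrt2$. Write $U_1=U1_{[t_1,\infty)}$. Since $G\le B+U$, inequality (A.5) yields
$$\|U_1\|_*\le\frac{\eta_0}2\big(\|B\|_*+\|U_1\|_*\big)+\|V\|_*. \tag{A.7}$$
All these norms are finite, because $\hat\phi_Y$ is bounded with compact support and $f\in L^2$. Hence $\|U_1\|_*\le\eta_0\|B\|_*+2\|V\|_*$. Combining this with (A.4) and (A.6) proves (A.2). □

*Proof of Theorem 1.* We have $\sigma^2(u)\le4^JE\min\{1,|uY|\}^{2J}$. If $0\le k<2J$ and $E|Y|^k<\infty$, it follows that
$$\sigma^2(u)\le4^Ju^kE|Y|^k,\qquad\sigma^2(u)=o(u^k)\quad\text{as }u\downarrow0, \tag{A.8}$$
the second statement by dominated convergence.

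Conditions (A1) and (A2) clearly hold in both parts. In part (a) we may assume $\beta^*<k<2J$, and then
$$t^\beta\sigma^2(s(t))/h(t)^2\le4^JE|Y|^k\,t^{\beta-k(\beta-1)}(\log t)^{k+2}\to0.$$
In part (b), (A.8) with $k=\beta^*$ gives $t^\beta\sigma^2(At^{1-\beta})\to0$. Thus (A3) holds in both parts, and in part (a) it holds uniformly under a bound on $E|Y|^k$.

For $0\le x<1$ and $y>0$,
$$\begin{gathered}\frac{x(1-x)}{1+(n-1)x}\le\min\Big\{x,\frac1n\Big\},\\ \min\Big\{x,\frac yn\Big\}\le\frac{(1+y)x}{1+nx}\le\frac{1+y}{1-x}\cdot\frac{x(1-x)}{1+(n-1)x}.\end{gathered} \tag{A.9}$$
Enlarge $t_1$ so that $h(t)\le h_0$ and $|\phi_\varepsilon(t)|^2\le\eta_0$ for $t\ge t_1$. Taking $x=|\phi_Y(t)|^2$ and $y=\eta_0$ in (A.9) gives
$$\|B\|_*^2\le\frac1\pi\int_{t_1}^\infty\min\Big\{|\phi_f|^2,\frac{\eta_0}{n|\phi_\varepsilon|^2}\Big\}dt\le\frac{1+\eta_0}{1-\eta_0}R_n^*(f). \tag{A.10}$$
By Lemma A.2,
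$$\mathrm{MISE}(\hat f)\le\big((1+\eta_0)\|B\|_*+Cn^{-1/2}\big)^2\le(1+\eta_0)^3\|B\|_*^2+C/n. \tag{A.11}$$
Now (7) follows from (A.10) and the choice of $\eta_0$. □

*Proof of Theorem 3.* Conditions (A1) and (A2) hold. By (A.8), $t^\beta\sigma^2(At^{1-\beta})=o(t^{\gamma_k})$, which gives (A3). For large $t$ we have $9h(t)^2/4\le(1+t)^{\gamma_k}$. Hence $\|B\|_*^2\le R_{n,\gamma_k}(f)$ when $t_1$ is large, and (A.11) proves (10). □

*Proof of Theorem 4.* We combine the two-point constrained risk argument of Brown and Low [19] with Baire's theorem.

Let $\mathcal D$ be the set of square integrable densities with a finite $k$th moment. It is complete for the distance $\|f-g\|+\int(1+|x|^k)|f-g|$. For integers $l\ge1$, put
$$\mathcal D_l=\big\{f\in\mathcal D:\ E_f\|f_n^\circ-f\|^2\le l\,(R_{n,\gamma}(f)+1/n)\text{ for all }n\ge l\big\}.$$
Convergence in $\mathcal D$ implies convergence of the law of the sample in total variation. Thus $E_f\min\{\|f_n^\circ-f\|^2,K\}$ is continuous in $f$ for every $K$, and the risk is lower semicontinuous. The function $R_{n,\gamma}$ is continuous, so each $\mathcal D_l$ is closed.

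Suppose that (12) fails for every $f\in\mathcal D$. Then the sets $\mathcal D_l$ cover $\mathcal D$, and one of them contains a ball. Let $q$ be a Schwartz probability density with $\phi_q$ supported in $[-1,1]$. Convolution with $\lambda q(\lambda\,\cdot)$ converges to the identity in $\mathcal D$ as $\lambda\to\infty$. We may therefore assume that the center $f_*$ of the ball has a compactly supported Fourier transform.

Let $p$ be the convolution of $q$ with the density proportional to $(1+x^2)^{-N}$. Then $p(x)\asymp(1+x^2)^{-N}$ and $p\in\mathcal D$. Moreover, $\phi_p$ is supported in $[-1,1]$ and has $N$ square integrable derivatives. For large $T$, put
$$L=T^{(\beta-1)_+},\qquad w=w_0L^{-k},\qquad p_L(x)=L^{-1}p(x/L),$$
and define
$$f_0=(1-w)f_*+wp_L,\qquad g(x)=\theta p_L(x)\cos(Tx),\qquad f_1=f_0+g.$$
For $0<\theta\le w<1$, both $f_0$ and $f_1$ are densities, since $|g|\le wp_L$ and $\int g=0$. Their distance from $f_*$ is at most $Cw(1+L^k)\le2Cw_0$. Fix $w_0$ so small that both lie in the ball. In the rest of the proof, constants do not depend on $T$, $n$, or $\theta$.

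The transform $\phi_g(t)=\frac\theta2\sum_\pm\phi_p(L(t\pm T))$ is supported in $\{||t|-T|\le1/L\}$. On this set $\Phi(t)\asymp\Phi(T)$, and (2) and (11) give $|\phi_\varepsilon^{(j)}(t)|\le CL^j\Phi(T)$ for $0\le j\le N$. Parseval's theorem and the Leibniz rule then show that
$$\int\big(1+(x/L)^{2N}\big)(g*f_\varepsilon)^2(x)\,dx\le C\theta^2\Phi(T)^2/L.$$
Since $L\ge1$, restricting the convolution to a fixed interval of positive error probability gives
$$(f_0*f_\varepsilon)(x)\ge C^{-1}wL^{-1}\big(1+(x/L)^{2N}\big)^{-1}.$$
Consequently, for some constant $C_1$,
$$\chi^2:=\int\frac{(g*f_\varepsilon)^2}{f_0*f_\varepsilon}\le\frac{C_1\theta^2\Phi(T)^2}{w}. \tag{A.12}$$

Choose
$$\theta^2=\frac{w\log(1/\Phi(T))}{C_1n\Phi(T)^2},$$
with $n\ge l$ so large that $\theta\le w$. The likelihood ratio of the sample under $f_1$ and $f_0$ then has second moment $(1+\chi^2)^n\le1/\Phi(T)$ under $f_0$.

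The transform $\phi_{f_0}$ is supported in a fixed compact set. Hence
$$R_{n,\gamma}(f_0)\le\frac Cn,\qquad R_{n,\gamma}(f_1)\le\frac Cn+\frac{CT^\gamma}{nL\Phi(T)^2}.$$
Since $f_0,f_1\in\mathcal D_l$, the triangle and Cauchy–Schwarz inequalities give
$$\begin{aligned}\|g\|&\le E_{f_1}\|f_n^\circ-f_1\|+\Phi(T)^{-1/2}\big(E_{f_0}\|f_n^\circ-f_0\|^2\big)^{1/2}\\&\le C\Big(\frac1{n\Phi(T)}+\frac{T^\gamma}{nL\Phi(T)^2}\Big)^{1/2}.\end{aligned}$$
On the other hand, $\|g\|^2=\theta^2\|p\|^2/(2L)$. Substituting the value of $\theta$, we find that, for all large $T$,
$$L^{-k}\log(1/\Phi(T))\le C\big(L\Phi(T)+T^\gamma\big). \tag{A.13}$$

If $\beta>0$, the left side is of order $T^{\gamma_k}$, while $L\Phi(T)$ decays faster than every power of $T$. This contradicts $\gamma<\gamma_k$. If $\beta=\gamma=0$, the left side tends to infinity and the right side is bounded, which is again a contradiction. This proves (12). The last assertion follows by taking $\gamma=0$, since $R_n^*\le R_{n,0}$ by (A.9). □

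*Proof of Theorem 6.* At a fixed frequency, put $y=\sqrt M\phi_\varepsilon$, $\hat y=\sqrt M\hat\phi_\varepsilon$, and
$$Z=\frac{y\,\overline{\hat y}}{|\hat y|^2+\Omega},\qquad\zeta=\frac{|y|^2}{|y|^2+\Omega}.$$
For nonzero $v,v'\in\mathbb R^3$ we have $\big|v/|v|^2-v'/|v'|^2\big|=|v-v'|/(|v||v'|)$. Apply this identity to $(y,\sqrt\Omega)$ and $(\hat y,\sqrt\Omega)$ and keep the first two coordinates. With $D=|\hat y-y|^2$, this gives
$$|Z-\zeta|^2\le\frac{D}{|\hat y|^2+\Omega}.$$
Also, $|y|^2+\Omega\le(|\hat y|^2+\Omega)(2+2D)$. By (A.1), $ED\le1$ and $ED^2\le4$. Therefore
$$E|Z-\zeta|^2\le\frac{10}{\Omega+M|\phi_\varepsilon|^2}=\eta_0^2(1-\zeta). \tag{A.14}$$

Let $\hat\phi_f=\hat\phi_Y/\phi_\varepsilon$. The Fourier transform of $\tilde f$ is $Z\hat\phi_f$, and
$$|Z\hat\phi_f-\phi_f|\le\zeta G+(1-\zeta)|\phi_f|+|Z-\zeta|\,(G+|\phi_f|). \tag{A.15}$$
With $t_1$ as in the proof of Theorem 1, define
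$$B_1=\min\Big\{|\phi_f|,\ \frac{\frac12\sqrt{\eta_0/n}\,1_{\{t\ge t_1\}}+\sqrt{\Omega/M}\,|\phi_f|}{|\phi_\varepsilon|}\Big\}.$$
We have $1-\zeta\le\sqrt{1-\zeta}\le\min\{1,\sqrt{\Omega/M}/|\phi_\varepsilon|\}$, and $h\le h_0$ on $[t_1,\infty)$. It follows that
$$B\le B_1,\qquad\zeta B+(1-\zeta)|\phi_f|\le B_1,\qquad\sqrt{1-\zeta}\,|\phi_f|\le B_1.$$
The two samples are independent, so (A.14), (A.15), and Lemma A.2 give
$$\begin{aligned}\mathrm{MISE}(\tilde f)^{1/2}&\le\|B_1\|_*+\|U\|_*+\eta_0\|G\|_*+\eta_0\|B_1\|_*\\&\le(1+4\eta_0)\|B_1\|_*+Cn^{-1/2}.\end{aligned}$$
Hence
$$\mathrm{MISE}(\tilde f)\le(1+4\eta_0)^2(1+\eta_0)\|B_1\|_*^2+C/n. \tag{A.16}$$

For part (a), note that
$$B_1^2\le\min\Big\{|\phi_f|^2,\frac{\eta_0}{n|\phi_\varepsilon|^2}\Big\}1_{\{t\ge t_1\}}+\frac{(1+2\Omega)|\phi_f|^2}{1+M|\phi_\varepsilon|^2}.$$
Then (14) follows from (A.10) and (A.16).

For part (b), the Riemann–Lebesgue lemma provides $t_2\ge t_1$ such that $\Omega|\phi_f(t)|^2\le c\eta_0/4$ for $t\ge t_2$. Since $M\ge cn$, we have $B_1^2\le\min\{|\phi_f|^2,\eta_0/(n|\phi_\varepsilon|^2)\}$ on $[t_2,\infty)$, and $B_1^2\le C/n$ on $[0,t_2)$. Inequalities (A.10) and (A.16) now give (15). □
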